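# On self-interacting Markov chain Monte Carlo in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a probability measure and $K_\mu$ a nonlinear Markov kernel. The associated self-interacting chain takes for $\mu$ the empirical measure of its own entire past. We give a criterion under which this chain builds itself a rapidly mixing kernel in polynomial time. It involves no drift condition and no uniform mixing of the kernels $K_\mu$. We verify it for a sampler on $\mathbb R^d$ that moves towards or away from a randomly chosen past state. The target may consist of many overlapping log-concave pieces of unrelated shapes. The running time is polynomial in the dimension, the number of pieces, the inverse overlap and the *logarithm* of the ratio of length scales. On some of these targets every random walk Metropolis kernel with an elliptical proposal is exponentially slower. The criterion also shows that a self-interacting walk equilibrates in polylogarithmic time on every finite group.

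## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(f)=\int_E f\,d\pi$ by $S_n(f)$, where
$$S_n=\frac1{n+1}\sum_{t=0}^n\delta_{X_t}$$
is the empirical measure of a simulated path. The estimate is poor when the moves do not match the local shape of $\pi$. Adaptive algorithms such as [13] respond by fitting a proposal covariance to the past. When the shape changes from one region to another, however, no single covariance fits.

Andrieu, Jasra, Doucet and Del Moral [2] proposed to let the kernel depend on the whole empirical measure. They viewed this as the nonparametric counterpart of adaptive MCMC, and hoped that it would use information that a parameter discards. They report that interaction with the chain's own past performed badly. They therefore turned to an auxiliary chain, and proved a strong law of large numbers under geometric drift conditions. Atchadé [3] showed that the auxiliary scheme need not gain efficiency either.

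This paper returns to the original proposal. We show that interaction with the chain's own past can be exponentially better than the underlying Markov chain, than parametric adaptation, and than the auxiliary scheme.

### 1.1. Nonlinear Markov kernels via self-interaction

Chains that depend on their occupation measure were studied in [8]. The general convergence theory [11, 22] rests on ergodicity conditions that control all the kernels the process uses. Its rates are those of the worst such kernels, so they do not record the benefit of learning. Quantitative bounds for samplers fed by an auxiliary chain appear in [4, 21]. Self-repellent walks reduce the asymptotic variance on finite graphs [10]. Vihola [25] showed that the adaptive Metropolis covariance grows very quickly on a flat target.

Moves along lines through other samples go back to adaptive direction sampling. They include the stretch move of Goodman and Weare [12] and the snooker move of ter Braak and Vrugt [23], who already draw the other samples from the past. Such samplers are widely used, and their scaling has been studied [1]. We know of no published polynomial-time guarantee for a version that interacts with its entire past.

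For a single log-concave density, logarithmic dependence on the conditioning is classical, through rounding in stages [18]. For nonconvex sets, Vempala and Wibisono [24] obtain bounds polynomial in the Poincaré constant. Lee and Santana-Gijzen [16] treat separated modes, given a warm start in each, with bounds polynomial in the local Poincaré constants. For our targets these constants may be exponentially large.

### 1.2. Contribution and structure of the paper

The general result, Theorem 6.1, rests on an alternative. Any finite set of stored states should supply moves that either mix quickly or lead quickly to a *new* state, and only boundedly many states should ever be new. Theorem 7.1 applies it to targets made of log-concave pieces. Propositions 7.2 and 7.3 give the exponential separations.

Section 2 fixes notation and Section 3 describes the algorithm. The assumptions are in Section 4, and properties shared by the kernels are in Section 5. Section 6 states the general theorem and Section 7 its applications. Section 8 lists open questions. All proofs are in the appendices.

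## 2. Notation and definitions

Let $E$ be a standard Borel space. Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and let $\mathcal L(X)$ be the law of $X$. For a $\pi$-reversible kernel $P$, set
$$\mathcal D_P(g)=\frac12\iint\pi(dx)P(x,dy)\,(g(y)-g(x))^2,\qquad \operatorname{Gap}(P)=\inf_g\frac{\mathcal D_P(g)}{\operatorname{Var}_\pi(g)}.$$
Test functions $g$ are bounded and measurable. On $\mathbb R^d$, a measure and its density share a symbol.

*Step $t$* is the transition from $X_t$ to $X_{t+1}$, and $\mathcal G_t$ is generated by everything drawn before step $t$. The letter $c$ denotes a positive absolute constant, which may increase from one occurrence to the next.

## 3. Self-interacting MCMC

### 3.1. Nonlinear Markov kernels

Let $K$ be a Markov kernel and $(Q_z)_{z\in E}$ a measurable family of Markov kernels. We call $z$ the *anchor*. Put
$$K_\mu=\tfrac12K+\tfrac12Q_\mu,\qquad Q_\mu=\int Q_z\,\mu(dz).$$
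This is the form of the kernel analysed in [2], with $\epsilon=1/2$.

### 3.2. Self-interaction with stretch moves

Let $\pi$ be a density on $\mathbb R^d$ and $E=\{\pi>0\}$. Let $K=\frac12I+\frac12K_0$, where $K_0$ is the Metropolis kernel with a symmetric proposal density $q(x,y)$.

The kernel $Q_z$ draws $s$ uniformly from $[-1,1]$, proposes
$$y=z+e^s(x-z),$$
and accepts with probability $1\wedge e^{ds}\pi(y)/\pi(x)$. This is the move of [12] with a log-uniform stretch factor. The map $(x,s)\mapsto(y,-s)$ is an involution with Jacobian $e^{ds}$. Hence $Q_z$ is $\pi$-reversible, and
$$\mathcal D_{Q_z}(g)=\frac14\int_{-1}^1\!\int\min\{\pi(x),e^{ds}\pi(y)\}\,(g(y)-g(x))^2\,\mathrm dx\,\mathrm ds.\tag{3.1}$$

### 3.3. Some comments

In [2] the chain jumps *to* the anchor, so an error in $\mu$ changes the invariant measure. Here it moves *towards or away from* the anchor, and every $K_\mu$ preserves $\pi$. The stored states determine only how fast the kernel mixes. A step needs one evaluation of the unnormalised density and no gradient, covariance estimate or clustering.

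### 3.4. Algorithm

0. Set $X_0=x_0\in E$.
1. At step $t$, draw $I_t$ uniformly from $\{0,\dots,t\}$, independently of everything else.
2. With probability $1/2$, draw $X_{t+1}\sim K(X_t,\cdot)$. Otherwise draw $X_{t+1}\sim Q_{X_{I_t}}(X_t,\cdot)$.

Thus $X_{t+1}\sim K_{S_t}(X_t,\cdot)$ given $\mathcal G_t$.

## 4. Assumptions

### 4.1. Assumptions

For a finite, possibly empty, sequence $\mathbf z=(z_1,\dots,z_r)$ in $E$, write
$$\mathcal D_{\mathbf z}=\mathcal D_K+\sum_{j=1}^r\mathcal D_{Q_{z_j}}.$$

**(A1)** *Reversibility.* $K$ and all the $Q_z$ are $\pi$-reversible, and $K(x,\{x\})\ge1/4$ for all $x$.

**(A2)** *Smoothing.* There are $\alpha\in(0,1]$, $H\ge1$ and a probability kernel $(\nu_x)$ such that $K(x,\cdot)\ge\alpha\nu_x$ and $\nu_x\le e^H\pi$ for all $x$.

**(A3)** *Mix or escape.* There are $C,J\ge1$ and, for each $\mathbf z$, a set $N(\mathbf z)\subset E$ of *new* states, with the following properties.

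(i) In any sequence $z_1,z_2,\dots$, at most $J$ indices $j$ satisfy $z_j\in N(z_1,\dots,z_{j-1})$.

(ii) Each $\mathbf z$ is classed as *mixing* or *escaping*, and for all $g$,
$$\operatorname{Var}_\pi(g)\le C\,\mathcal D_{\mathbf z}(g)\quad\text{if }\mathbf z\text{ is mixing},$$
$$\pi(g^2)\le C\,[\mathcal D_{\mathbf z}(g)+\pi(g^2\mathbb I_{N(\mathbf z)})]\quad\text{if }\mathbf z\text{ is escaping}.$$

The classification and the relation $x\in N(\mathbf z)$ are assumed measurable.

### 4.2. Discussion of the assumptions

Assumption (A2) does not require $K$ to mix, because $\nu_x$ may live on a set of mass $e^{-H}$ around $x$. On a finite space it holds with $\alpha=1$ and $H=1\vee\log(1/\min_x\pi(x))$.

Assumption (A3) concerns finitely many fixed kernels and does not refer to the self-interacting process. It resembles the explore-or-exploit alternative of Kearns and Singh [15] in reinforcement learning.

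## 5. Common properties of $K_\mu$

The first result is the usual comparison with a frozen kernel; see [22].

**Proposition 5.1.** *Given $\mathcal G_t$, the path $(X_t,\dots,X_{t+b})$ can be coupled with a Markov chain of kernel $K_{S_t}$ started at $X_t$, so that they differ with probability at most $b^2/(2(t+1))$.*

The next two results turn the two cases of (A3) into statements that hold from every starting point. In both, (A1) and (A2) are assumed, $P=K_\mu$ for some $\mu$, and $m$ is an integer.

**Proposition 5.2.** *Let $V:E\to[0,1]$ satisfy $\pi(g^2)\le A\,\mathcal D_P(g)+B\,\pi(Vg^2)$ for all $g$. If $m\ge8AH\vee(2/\alpha)$, then for all $x$,*
$$\frac1{2m}\sum_{j=0}^{2m-1}P^jV(x)\ge\frac1{8B}.$$

**Proposition 5.3.** *Suppose $\operatorname{Gap}(P)\ge\gamma$, where $0<\gamma\le1/4$. If $j\ge m\ge(2H/\gamma)\vee(2/\alpha)$, then $\|P^{2j}(x,\cdot)-\pi\|\le2e^{-j/m}$ for all $x$.*

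## 6. A finite-time law of large numbers

### 6.1. Main result

**Theorem 6.1.** *Assume (A1)–(A3), let $x_0\in E$ be arbitrary, and put $\tau=C^5J^2H^2\alpha^{-2}$.*

1. *For $n\ge c\tau$,*
$$\mathbb P\Big(\operatorname{Gap}(K_{S_n})<\frac1{cC^2J}\Big)\le e^{-n/(c\tau)}.$$
2. *For $n\ge3$ and $|f|\le1$,*
$$\|\mathcal L(X_n)-\pi\|+\mathbb E\big[(S_n(f)-\pi(f))^2\big]\le\frac{c\,\tau\log^2n}{n}.$$

### 6.2. Strategy of the proof

A single stored state has weight about $1/n$, so one useful discovery has almost no effect on the kernel. We therefore divide the run into a number of long phases that does not depend on $n$. For the analysis only, we pick one random anchor from each phase.

The Dirichlet form is affine in $\mu$. An inequality that holds for half of these random sequences thus passes to $K_{S_t}$, with a loss independent of $n$. If half of the sequences are mixing, there is a spectral gap. Otherwise Proposition 5.2 shows that the next phase spends a fixed fraction of its time in new states. By (A3)(i), this cannot happen in every phase.

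## 7. Examples

### 7.1. Targets made of log-concave pieces

#### 7.1.1. Assumptions

Consider the sampler of Section 3.2.

**(M1)** *Pieces.* There are log-concave functions $\varphi_1,\dots,\varphi_k$ and $M\ge1$ with $\max_i\varphi_i\le\pi\le M\max_i\varphi_i$.

**(M2)** *Overlap.* For some $a\in(0,1]$, the graph on $\{1,\dots,k\}$ that joins $i$ and $j$ when $\int\varphi_i\wedge\varphi_j\ge a$ is connected.

**(M3)** *Small steps.* From every $x\in E$, the kernel $K_0$ accepts its proposal with probability at least $\beta>0$.

**(M4)** *Scales.* For some $\kappa\ge2$, we have $\pi(x)\le\kappa^de^{-|x|/\kappa}$ for all $x$, $q\le\kappa^d$, and $\pi(x_0)\ge\kappa^{-d}$.

#### 7.1.2. Result

**Theorem 7.1.** *Assume (M1)–(M4). For $n\ge3$ and $|f|\le1$,*
$$\|\mathcal L(X_n)-\pi\|+\mathbb E\big[(S_n(f)-\pi(f))^2\big]\le\frac{\Theta^c}{n},\qquad\Theta=\frac{d\,k\,M\log(\kappa n)}{a\beta}.$$
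*Moreover, $S_n(f)\to\pi(f)$ almost surely.*

#### 7.1.3. Some comments

A mixture $\sum_iw_i\mu_i$ of log-concave densities satisfies (M1) with $\varphi_i=w_i\mu_i$ and $M=k$. The uniform law on a union of convex bodies satisfies it with $M=1$. The algorithm does not know the pieces, so the best decomposition may be used in the bound.

Suppose that the Hessians of the $-\log\mu_i$ are at most $\Lambda I$, and that $q$ is Gaussian with variance $\sigma^2\le1/(\Lambda d)$. With probability at least $1/4$, the increment $\sigma\xi$ satisfies $\langle\nabla\log\mu_i(x),\xi\rangle\ge0$ and $|\xi|^2\le2d$. It then lowers $\log\mu_i$ by at most $1$. A minimum of two sums is at least the sum of the minima, so (M3) holds with $\beta=1/(4e)$.

Assumption (M4) defines $\kappa$. For a Gaussian mixture started at the mean of its heaviest component, $\kappa$ is polynomial in $k$, $1/\sigma$, and the norms of the means, covariances and inverse covariances. Only $\log\kappa$ enters the bound. The step $\sigma$ may therefore be exponentially too small, and the pieces may be exponentially ill-conditioned in different directions.

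The theorem has limits. The exponent $c$ is large and has not been optimised. The dependence on $1/a$ is polynomial, so deep barriers between modes are not removed. The dependence on $-\log\pi(x_0)$ is also polynomial. Finally, sharp corners of the support can make $\beta$ exponentially small in $d$.

### 7.2. Comparison with parametric adaptation

Fix integers $r,T\ge1$ and $r+1$ equally spaced lines through the origin of $\mathbb R^2$. For each line and each $j=0,\dots,T$, take the closed centred ellipse with semi-axis $2^j$ along the line and $2^{-j}$ across it. Let $\pi_{r,T}$ be uniform on the union of these ellipses.

Call an increment *elliptical* if it has the form $\varrho Bu$, where $B$ is a fixed matrix, $u$ is uniform on the circle, and $\varrho$ is an independent scalar with any law. This covers all centred Gaussian and Student increments, with or without a random scale.

**Proposition 7.2.** *For $\pi_{r,T}$, with $q$ Gaussian of standard deviation $8^{-T}$, Theorem 7.1 holds from every $x_0\in E$ with $\Theta\le(2rT\log n)^c$. In contrast, every random walk Metropolis kernel whose increment law is a mixture of $r$ elliptical laws has spectral gap at most $c\,r^22^{-T/2}$.*

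Thus every kernel available to a scheme that tunes $r$ proposal covariances is exponentially slow in $T$.

### 7.3. Toy example

Let $E$ be a finite group with $|E|\ge3$ and a symmetric generating set $\Sigma$, and let $\pi$ be uniform. The kernel $K$ holds with probability $1/2$, and otherwise multiplies on the right by a uniform element of $\Sigma$. The kernel $Q_z$ multiplies on the right by $z$ or $z^{-1}$ with equal probabilities. This is a group version of a random sequence of Ulam [14].

**Proposition 7.3.** *Theorem 6.1 holds with $\tau\le c\,|\Sigma|^5\log^{14}|E|$.*

The verification uses Babai's doubling argument [6]. Purpose-built algorithms [6, 9] have better exponents. The point here is that the plain self-interacting walk needs no schedule.

On the cycle $\mathbb Z_p$ with $\Sigma=\{\pm1\}$, the kernel $K$ needs order $p^2$ steps. If the anchors come from an auxiliary $K$-chain and both chains start at $0$, then $|X_n|\le n^2$, so at least order $\sqrt p$ steps are needed. With its own past, the chain needs a power of $\log p$.

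## 8. Summary

A chain that interacts with its entire past can learn a rapidly mixing kernel in polynomial time, when every anchor gives a $\pi$-reversible move and the moves either mix or escape. For stretch moves this yields a sampler that adapts to many local geometries at once.

Two questions remain open. The first is the true dependence on $d$. The second is whether (M3) can be removed, so that unions of high-dimensional polytopes are covered.

## Appendix A: Common properties of $K_\mu$

**Proof of Proposition 5.1.** We have $\mathbb P(I_{t+j}>t)\le j/(t+1)$. On the complementary event, $I_{t+j}$ is uniform on $\{0,\dots,t\}$. Use the same moves in both chains until such an index exceeds $t$, and sum over $j<b$. ∎

In the next two proofs we use $P(x,\cdot)\ge(\alpha/2)\nu_x$. The $P$-chain can therefore be run with independent coins of success probability $\alpha/2$, a success meaning a draw from $\nu_x$. Let $\sigma\ge1$ be the time at which the first such draw lands. Given $\sigma$ and the earlier path, the state at time $\sigma+j$ has $\pi$-density $f_j=P^jf_0$, where $f_0\le e^H$. Since $P(x,\{x\})\ge1/8$, the spectrum of $P$ lies in $[-3/4,1]$.

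**Proof of Proposition 5.2.** We use an entropy inequality of Miclo [20], in the manner of [17], and include its proof. Let $f$ be a bounded $\pi$-density and $\operatorname{Ent}f=\pi(f\log f)$.

Both $f(x)$ and $Pf(y)$ are probability densities with respect to $\pi(dx)P(x,dy)$. Their relative entropy is $\operatorname{Ent}f-\operatorname{Ent}Pf$, and it dominates their squared Hellinger distance. By reversibility,
$$\begin{aligned}\operatorname{Ent}f-\operatorname{Ent}Pf&\ge\iint\pi(dy)P(y,dx)\big(\sqrt{f(x)}-\sqrt{Pf(y)}\big)^2\\&\ge\int\pi(dy)\operatorname{Var}_{P(y,\cdot)}(\sqrt f)=\langle\sqrt f,(I-P^2)\sqrt f\rangle_\pi\ge\tfrac14\mathcal D_P(\sqrt f).\end{aligned}$$
Hence $\sum_j\mathcal D_P(\sqrt{f_j})\le4H$. Apply the hypothesis to $g=\sqrt{f_j}$ and sum over $j<m$. This gives
$$\sum_{j<m}\pi(Vf_j)\ge\frac{m-4AH}{B}\ge\frac m{2B}.$$
Finally, $\mathbb P(\sigma\le m)\ge1/2$, and on this event $\sigma+j\le2m-1$ for all $j<m$. ∎

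**Proof of Proposition 5.3.** Split according to whether $\sigma\le j$. The distance is at most
$$(1-\alpha/2)^j+e^{H/2}(1-\gamma)^j\le e^{-j/m}+e^{H/2-2Hj/m}\le2e^{-j/m}.\qquad∎$$

## Appendix B: Proof of the main result

Put
$$R=\lceil64CJ\rceil,\qquad\gamma=\frac1{32RC},\qquad m=\lceil256RCH+2/\alpha\rceil.$$
Then $Cm^2\le c\tau$ and $C^2m\le c\tau$.

**Proof of Theorem 6.1, part 1.** Let $n\ge128Cm^2$.

*Phases.* Set $u=\lfloor n/(4mR)\rfloor\ge1$ and $\ell=2mu$, so that $n/(4R)\le\ell\le n/(2R)$. Put $t_r=n-(R-r)\ell$ for $0\le r\le R$. Phase $r\ge1$ is the set of times $[t_{r-1},t_r)$. It consists of $u$ windows of length $2m$.

Let $\omega_r$ be the empirical measure of phase $r$, and let $\Lambda_r=\omega_1\otimes\cdots\otimes\omega_r$. The measure $\Lambda_0$ is the point mass at the empty sequence. Define
$$V_r(x)=\Lambda_r\{\mathbf z:x\in N(\mathbf z)\}.$$
Integrating (A3)(i) against $\Lambda_R$ shows that, on every path,
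$$\sum_{r=0}^{R-1}\omega_{r+1}(V_r)\le J.\tag{B.1}$$

For $t_r\le t\le n$ we have $\omega_1+\dots+\omega_r\le\frac{t+1}\ell S_t\le8R\,S_t$. Consequently
$$\int\mathcal D_{\mathbf z}(g)\,\Lambda_r(d\mathbf z)\le16R\,\mathcal D_{K_{S_t}}(g).\tag{B.2}$$

*The alternative.* Let $F_r\in\mathcal G_{t_r}$ be the event that $\Lambda_r$ gives the mixing sequences mass less than $1/2$. If $F_r$ fails for some $r<R$, integrate the mixing inequality and use (B.2) with $t=n$. This gives $\operatorname{Gap}(K_{S_n})\ge\gamma$. It therefore suffices to bound the probability of $\bigcap_{r<R}F_r$.

On $F_r$, integrate the escaping inequality instead. For $t_r\le t\le n$,
$$\pi(g^2)\le32RC\,\mathcal D_{K_{S_t}}(g)+2C\,\pi(V_rg^2).\tag{B.3}$$

*Progress in a window.* For a window $[t,t+2m)$ of phase $r+1$, define
$$\xi_t=\frac1{2m}\sum_{j<2m}V_r(X_{t+j})\ \text{ on }F_r,\qquad\xi_t=1\ \text{ otherwise}.$$
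Both $V_r$ and $F_r$ are $\mathcal G_t$-measurable, and $t\ge n/2$. By (B.3) and Propositions 5.2 and 5.1,
$$\mathbb E[\xi_t\mid\mathcal G_t]\ge\frac1{16C}-\frac{4m^2}n\ge\frac1{32C}.$$

There are $Ru\ge n/(8m)$ windows, and $\xi_t\in[0,1]$ is $\mathcal G_{t+2m}$-measurable. On $\bigcap_{r<R}F_r$, inequality (B.1) forces the average of the $\xi_t$ to be at most $J/R\le1/(64C)$. By the Azuma–Hoeffding inequality, this has probability at most
$$\exp\Big(-\frac{Ru}{2(64C)^2}\Big)\le e^{-n/(c\tau)}.\qquad∎$$

**Proof of Theorem 6.1, part 2.** The preceding proof gives $\mathbb P(\operatorname{Gap}(K_{S_t})<\gamma)\le c\tau/(t+1)$ for all $t\ge0$. Let $b=2\lceil m\log n\rceil$. For $t+b\le n$, Propositions 5.1 and 5.3 yield
$$\delta_t:=\mathbb E\,\|\mathcal L(X_{t+b}\mid\mathcal G_t)-\pi\|\le\frac2n+\frac{b^2}{2(t+1)}+\frac{c\tau}{t+1}\le\frac{c\tau\log^2n}{t+1}.$$
If $n\ge2b$, take $t=n-b$ to bound $\|\mathcal L(X_n)-\pi\|$. If $n<2b$, the claim is trivial.

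Put $\bar f=f-\pi(f)$. For $s\le t$ we have $|\mathbb E[\bar f(X_s)\bar f(X_{t+b})]|\le4\delta_t$. Hence
$$\mathbb E\Big[\Big(\sum_{t=0}^n\bar f(X_t)\Big)^2\Big]\le8b(n+1)+8\sum_{t=0}^{n-b}(t+1)\delta_t\le c\,\tau\,n\log^2n.\qquad∎$$

## Appendix C: A Poincaré inequality for stretch moves

We use one published inequality, due to Bobkov [7]. If $Y$ has a log-concave density on $\mathbb R^d$, then for smooth $F$,
$$\operatorname{Var}F(Y)\le c\;\mathbb E|Y-\mathbb EY|^2\;\mathbb E|\nabla F(Y)|^2.\tag{C.1}$$

Let $\mathcal C\subset E$ be bounded and convex. Let $\varphi\le\pi$ be positive and log-concave on $\mathcal C$, with $\sup_{\mathcal C}\varphi\le e^{L'}\inf_{\mathcal C}\varphi$. Write
$$\|g\|_\varphi^2=\int_{\mathcal C}g^2\varphi,\qquad h_{z,\theta}(x)=(1-\theta)x+\theta z,\qquad\theta_*=\frac1{2(d+1)(d+L')}.$$
For $x,z\in\mathcal C$ and $0\le\theta\le\theta_*$, log-concavity gives
$$(1-\theta)^d\varphi(h_{z,\theta}x)\ge e^{-2\theta d-\theta L'}\varphi(x)\ge e^{-1/(d+1)}\varphi(x).$$
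This has two consequences. By a change of variables, every $F\ge0$ satisfies
$$\int_{\mathcal C}(F\circ h_{z,\theta})\,\varphi\le e^{1/(d+1)}\int_{\mathcal C}F\varphi.\tag{C.2}$$
Substituting $\theta=1-e^s$ in (3.1),
$$\int_0^{\theta_*}\|g\circ h_{z,\theta}-g\|_\varphi^2\,\mathrm d\theta\le7\,\mathcal D_{Q_z}(g).\tag{C.3}$$

**Lemma C.1.** *Let $z_0,\dots,z_d\in\mathcal C$ be affinely independent. Suppose that every point of $\mathcal C$ has barycentric coordinates, relative to these points, at most $D$ in absolute value. Then*
$$\inf_{\lambda\in\mathbb R}\|g-\lambda\|_\varphi^2\le c\,d^3D^2\theta_*^{-3}\sum_{j=0}^d\mathcal D_{Q_{z_j}}(g).$$

**Proof.** Fix a smooth $\psi$ with compact support in $(0,1/2)$ and $\int\psi^2=1$. Let $u_0,\dots,u_d$ be independent with density $p(u)=\theta_*^{-1}\psi(u/\theta_*)^2$. Then $p\le c/\theta_*$ and $\int p'^2/p\le c/\theta_*^2$. Put $\bar u=\sum_ju_j\le1/4$ and
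$$h(x)=(1-\bar u)x+\sum_ju_jz_j.$$

*The map $h$ is a product of contractions.* We have $h=h_{z_d,\theta_d}\circ\cdots\circ h_{z_0,\theta_0}$, where $\theta_j=u_j/(1-\sum_{l>j}u_l)$. Each $\theta_j$ lies in $[0,\theta_*]$ and has density at most $c/\theta_*$. Telescoping and (C.2) give
$$\|g\circ h-g\|_\varphi\le e^{1/2}\sum_j\|g\circ h_{z_j,\theta_j}-g\|_\varphi.$$
By (C.3),
$$\Delta:=\mathbb E\|g\circ h-g\|_\varphi^2\le c\,d\,\theta_*^{-1}\sum_j\mathcal D_{Q_{z_j}}(g).$$

*The map $h$ smooths.* Extend $g$ by zero outside $E$ and let $\bar g(x)=\mathbb E\,g(h(x))$. Then $\|g-\bar g\|_\varphi^2\le\Delta$.

Use affine coordinates in which $z_0=0$ and $z_1,\dots,z_d$ are the unit vectors, so that $\mathcal C\subset[-D,D]^d$. Change variables from $(u_0,\dots,u_d)$ to $(\bar u,y)$ with $y=h(x)$. The Jacobian is one, $u_j=y_j-(1-\bar u)x_j$ for $j\ge1$, and $u_0=\bar u-\sum_{j\ge1}u_j$. Hence $\bar g$ is smooth, and
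$$\partial_j\bar g(x)=\mathbb E\Big[\big(g(h(x))-g(x)\big)(1-\bar u)\Big(\frac{p'}p(u_0)-\frac{p'}p(u_j)\Big)\Big].$$
Here $g(x)$ could be subtracted because the remaining factor has mean zero, by symmetry in $u_0$ and $u_j$.

The Cauchy–Schwarz inequality gives $\int_{\mathcal C}|\nabla\bar g|^2\varphi\le c\,d\,\theta_*^{-2}\Delta$. By (C.1),
$$\inf_\lambda\|\bar g-\lambda\|_\varphi^2\le c\,d^2D^2\theta_*^{-2}\Delta.$$
The triangle inequality finishes the proof. ∎

## Appendix D: The chain stays out of the tails

Although each $K_\mu$ preserves $\pi$, feedback could in principle drive the chain to very low densities. This appendix rules that out. Put
$$U=-\log\pi,\qquad U_i=-\log\varphi_i,\qquad W=\min_iU_i.$$
By (M1), $U\le W\le U+\log M$.

**Lemma D.1.** *Assume (M1)–(M4) and let $n\ge3$. There is $L_0\le\Theta^c$ such that $\mathbb P(\max_{t\le n}W(X_t)>L_0)\le c/n$.*

**Proof.** Let $\ell=5\log n$. We list five properties of the path up to time $n$. Together they exclude at most $cn^2$ events, each of probability at most $e^{-\ell}$.

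*(a) Every step raises $U$ by at most $d+\ell$.* A proposal with a larger rise is accepted with probability at most $e^{-\ell}$. By (M4), property (a) implies
$$|X_t|\le\rho_0:=\kappa\,(2d\log\kappa+n(d+\ell)).$$

*(b) Any $b_0=\lceil4\ell/\beta\rceil$ consecutive steps include an accepted $K_0$-proposal.* By (M3), each step is one with conditional probability at least $\beta/4$.

*(c) Let $s<t$. If step $s$ is an accepted $K_0$-proposal, $I_v\le s$ for all $s<v<t$, and $|X_t|\le\rho_0$, then*
$$U(X_t)\le U(X_s)+d\log(2\kappa\rho_0)+\ell.$$
To see this, condition on $\mathcal G_s$ and on the indices $(I_v)_{v>s}$. The law of $X_{s+1}$, restricted to the event of acceptance, is at most $\kappa^de^{U(X_s)}\pi$. The later kernels $\frac12K+\frac12Q_{X_{I_v}}$ are now fixed and preserve $\pi$, so the same bound holds for $X_t$. The points of the ball that violate the inequality thus have mass at most $\kappa^d(2\rho_0)^d(2\kappa\rho_0)^{-d}e^{-\ell}=e^{-\ell}$.

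By (a)–(c), if $I_v\le t$ for all $t\le v<t'$, then
$$U(X_{t'})-U(X_t)\le B_1:=b_0(d+\ell)+d\log(2\kappa\rho_0)+\ell.$$

Now let $T\le n$ be a power of two, and put $h=\lceil\sqrt T\rceil$.

*(d) For each $t\ge T$, at most $\ell+2$ of the steps $v\in[t,t+h)$ have $I_v>t$.* This count is a sum of independent indicators with mean at most $1$. Its exponential moment is therefore at most $e^{e-1}$.

These exceptional steps cut the interval into at most $\ell+3$ parts, and the bound $B_1$ applies to each part. Hence
$$W(X_{t'})-W(X_t)\le B_2:=(\ell+3)(B_1+d+\ell)+\log M\qquad(T\le t\le t'\le t+h).\tag{D.1}$$

So $W$ rises slowly. We next show that it is regularly pulled down. Consider the epoch of steps $T\le t<2T\wedge n$, and make three definitions.

- The *label* of $t$ is the least $i$ with $U_i(X_t)=W(X_t)$.
- The first $h$ times in the epoch with label $i$ are its *reference times*. The label is *complete* from the $h$-th of these onwards.
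- Step $t$ is a *pull* if its label is complete, it is a stretch move with $s\le-1/2$, and $I_t$ is a reference time of that label.

At most $kh$ steps of the epoch have an incomplete label. Every other step is a pull with conditional probability $h/(8(t+1))\ge1/(16h)$. This gives the last property.

*(e) Any $(k+\lceil16\ell\rceil)h$ consecutive steps of the epoch include a pull.*

By (D.1), $W$ rises by at most $\Gamma=(k+\lceil16\ell\rceil)B_2$ over that many steps.

Assume (a)–(e). Cut the epoch at the times when a label becomes complete, which gives at most $k+1$ periods. Fix a period, and let $w$ be the maximum of $W$ along the path up to and including its first time.

A pull at a time $t$ in this period, with label $i$, uses an anchor $z$ with $U_i(z)\le w$. Suppose that $W(X_t)\ge w+3\Gamma$. By convexity of $U_i$, the proposal $y$ satisfies
$$W(y)\le U_i(y)\le W(X_t)-3\Gamma(1-e^{-1/2})\le W(X_t)-\Gamma.$$
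It is accepted, because $\Gamma\ge d+\log M$. So $W$ does not exceed $W(X_t)$ up to the next pull or the end of the period.

If instead $W(X_t)<w+3\Gamma$, then $W$ stays below $w+4\Gamma$ over the same range. Up to the first pull it is at most $w+\Gamma$. By induction over the pulls, the running maximum grows by at most $4\Gamma$ in the period.

Summing over periods and epochs, and using (a) for step $0$, we may take
$$L_0=d\log\kappa+d+\ell+\log M+4\Gamma(k+1)(1+\log_2n).\qquad∎$$

## Appendix E: Verifying the assumptions

**Proof of Theorem 7.1.** Fix $n\ge3$.

*Step 1: a modification in the tails.* By (M4) and $\min(u,v)\le\sqrt{uv}$,
$$\int\min\{Me^{-L},\pi\}\le(Me^{-L}\kappa^d)^{1/2}(4\kappa\sqrt d)^d.$$
We can therefore choose $L$ with $L_0\le L\le\Theta^c$ such that
$$\int\min\{Me^{-L},\pi\}\le\frac a4\wedge\frac1{n^2}.\tag{E.1}$$

Let $\mathcal C_i=\{U_i\le L\}$ and $G=\bigcup_i\mathcal C_i=\{W\le L\}$. Put $L'=L+d\log\kappa$. Each $\mathcal C_i$ is convex and lies in the ball of radius $\rho=\kappa L'$, and $\varphi_i$ varies on it by a factor of at most $e^{L'}$. The bound (E.1) also applies to $\pi(G^c)$.

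Define a $\pi$-reversible kernel $\Pi$ by
$$\Pi(x,\cdot)=\pi\quad(x\notin G),\qquad\Pi(x,\cdot)=\pi(\cdot\cap G^c)+\pi(G)\delta_x\quad(x\in G),$$
and set $\tilde K=\frac14I+\frac14\Pi+\frac12K_0$. On $G$, this differs from $K$ by at most $n^{-2}$ in total variation. By Lemma D.1, the self-interacting chains built from $K$ and $\tilde K$ can be coupled to agree up to time $n$, except with probability $c/n$. It suffices to apply Theorem 6.1 to $\tilde K$, which replaces $K$ in $\mathcal D_{\mathbf z}$ from now on.

Assumption (A1) is clear. For (A2), take $\nu_x=\pi$ off $G$. On $G$, take the law of a $K_0$-proposal conditioned on acceptance. This gives $\alpha=\beta/4$ and $H=L'+\log(1/\beta)$.

*Step 2: new states.* Define $\eta$ by $2\eta\,k\kappa^d(2\rho)^{d-1}=(a/4)\wedge(e^{-H}/2)$. Then $\log(1/\eta)\le\Theta^c$.

Read the sequence $\mathbf z$ in order, keeping for each $i$ a list of at most $d+1$ of its points. A point $x\in\mathcal C_i$ is *new for $i$* in three cases:

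- the list is empty;
- the list has between $1$ and $d$ points, and $x$ is at distance more than $\eta$ from their affine hull;
- the list is full, and some barycentric coordinate of $x$ exceeds $2$ in absolute value.

When a point that is new for $i$ is read, it is appended in the first two cases. In the third it replaces the first vertex with such a coordinate. This more than doubles the volume of the simplex, as in the construction of barycentric spanners [5].

Let $N=N(\mathbf z)$ be the set of points that are new for some $i$ after $\mathbf z$ has been read. The first full simplex has volume at least $\eta^d/d!$, and none has volume above $(2\rho)^d$. So (A3)(i) holds with
$$J=k\,[d+1+d\log_2(2d\rho/\eta)]\le\Theta^c.$$

*Step 3: one piece.* Let $\theta_*$ be as in Appendix C and $D=5/\theta_*$. Call piece $i$ *spanned* if its list is full and all barycentric coordinates on $\mathcal C_i$ are at most $D$ in absolute value. Class $\mathbf z$ as mixing if all pieces are spanned, and as escaping otherwise. Put
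$$\Delta=\mathcal D_{\mathbf z}(g)\ \text{ if }\mathbf z\text{ is mixing},\qquad\Delta=\mathcal D_{\mathbf z}(g)+\pi(g^2\mathbb I_N)\ \text{ otherwise}.$$

Let $Z$ be the union, over lists with between $1$ and $d$ points, of the part of $\mathcal C_i$ within distance $\eta$ of the affine hull. By the choice of $\eta$, $\pi(Z)\le(a/4)\wedge(e^{-H}/2)$.

We claim that there are numbers $\lambda_i$, with $\lambda_i=0$ for every piece that is not spanned, such that
$$\int_{\mathcal C_i\setminus Z}(g-\lambda_i)^2\varphi_i\le\Theta^c\Delta.\tag{E.2}$$
For a spanned piece this is Lemma C.1. If the list is not full, it holds because $\mathcal C_i\setminus Z\subset N$.

In the remaining case, let $\mathcal C$ be the convex subset of $\mathcal C_i$ on which all barycentric coordinates $b_j$ satisfy $|b_j|\le D$. It contains the list. By convexity it also contains a point $y$ with $|b_j(y)|=D$ for some $j$.

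The map $h_{y,\theta_*}$ sends $\mathcal C\cap\{|b_j|\le2\}$ into $\mathcal C\cap\{|b_j|\ge3\}$, and $\mathcal C\cap\{|b_j|>2\}\subset N$. So (C.2) gives $\int_{\mathcal C}\varphi_i\le3\int_{\mathcal C\cap N}\varphi_i$.

Lemma C.1 provides $\lambda$ with $\int_{\mathcal C}(g-\lambda)^2\varphi_i\le\Theta^c\Delta$. Therefore
$$\lambda^2\int_{\mathcal C}\varphi_i\le6\int_{\mathcal C\cap N}\big[g^2+(g-\lambda)^2\big]\varphi_i\le\Theta^c\Delta.$$
It follows that $\int_{\mathcal C}g^2\varphi_i\le\Theta^c\Delta$. Since $\mathcal C_i\setminus\mathcal C\subset N$, this proves (E.2) with $\lambda_i=0$.

*Step 4: joining the pieces.* This is a decomposition argument in the spirit of [19]. If $i$ and $j$ are adjacent in (M2), then by (E.1) and the bound on $\pi(Z)$,
$$\int_{(\mathcal C_i\cap\mathcal C_j)\setminus Z}\varphi_i\wedge\varphi_j\ge\frac a2.$$
So (E.2) gives $(\lambda_i-\lambda_j)^2\le\Theta^c\Delta$. By connectedness the same holds for all pairs.

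Let $\lambda=\lambda_1$ if $\mathbf z$ is mixing, and $\lambda=0$ otherwise. In both cases $\lambda$ is one of the $\lambda_i$. On $G$ we have $\pi\le M\sum_i\varphi_i\mathbb I_{\mathcal C_i}$, and $\int\varphi_i\le1$. Hence
$$\int_{G\setminus Z}(g-\lambda)^2\,d\pi\le\Theta^c\Delta.$$

It remains to cover $G^c$ and $Z$. If $\tilde K(x,A)\ge p$ for all $x\in B$, then invariance of $\pi$ gives
$$p\int_B(g-\lambda)^2\,d\pi\le4\,\mathcal D_{\tilde K}(g)+2\int_A(g-\lambda)^2\,d\pi.$$
Apply this first with $B=G^c$, $A=G\setminus Z$ and $p=1/8$. Then apply it with $B=Z$, $A=Z^c$ and $p=\alpha/2$, which is valid because $\nu_x(Z)\le1/2$.

We obtain $\pi((g-\lambda)^2)\le\Theta^c\Delta$. This is (A3)(ii) with $C\le\Theta^c$, and Theorem 6.1 gives the stated bound.

*Step 5: almost sure convergence.* The mean square errors are summable along $n=j^2$, so $S_{j^2}(f)\to\pi(f)$ almost surely. Boundedness of $f$ extends this to all $n$. ∎

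**Proof of Proposition 7.2.** For the first claim, use the $k=(r+1)(T+1)$ ellipses as pieces, with $M=1$. They have equal areas. Consecutive ellipses on a line share at least half of their area, and those with $j=0$ coincide. So (M2) holds with $a=1/(2k)$.

Every radius of curvature is at least $8^{-T}$. Each point of $E$ therefore lies in a disc of radius $8^{-T}$ contained in $E$, and $\beta$ is an absolute constant. Finally, (M4) holds with $\kappa=8^Tk$.

For the second claim, consider an elliptical law whose matrix has singular values $s_1\ge s_2>0$. The angle $\psi$ between the increment and the major axis has density at most
$$\frac{s_1s_2}{s_1^2\sin^2\psi+s_2^2\cos^2\psi}\le\frac1{\sin^2\psi}.$$
If $s_2=0$, the increment lies on the major axis.

There are $r$ major axes and $r+1$ lines. So some line, with unit vector $e$, makes an angle of at least half the spacing with every major axis. Let $\vartheta(v)$ be the angle between the increment $v$ and this line, and put $\delta=2^{-T/2}$. We may assume $\delta\le1/(4r+4)$, since otherwise the claim is trivial. Then
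$$\mathbb P(v\ne0,\ \sin\vartheta(v)<\delta)\le c\,r^2\delta.$$

Call the union of the ellipses on a line an *arm*. Each arm lies within distance $1$ of its line. Let $A$ be the part of the chosen arm where $\langle x,e\rangle>2^{T-1}$. Its area is an absolute constant, its width is at most $2^{1-T}$, and $\pi(A)\le1/2$.

Fix $v\neq0$. A line parallel to $e$ meets each other arm in length at most $r+1$. The points $x\in A$ with $x+v$ in another arm thus have area at most $r(r+1)2^{1-T}$.

If $x+v$ is in the chosen arm but not in $A$, then $\langle x,e\rangle\le2^{T-1}+|v|$ and $|v|\sin\vartheta(v)\le2$. These points have area at most $2^{2-T}/\sin\vartheta(v)$.

Testing the spectral gap on $\mathbb I_A$ therefore bounds it by
$$c\,\big(r^2\delta+r^22^{-T}+2^{-T}/\delta\big)\le c\,r^22^{-T/2}.\qquad∎$$

**Proof of Proposition 7.3.** Assumptions (A1) and (A2) hold with $\alpha=1$ and $H=\log|E|$.

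Let $y_1,\dots,y_j$ be the terms of $\mathbf z$ that were new when they were read. Put
$$Y=\{y_1^{e_1}\cdots y_j^{e_j}:e_i\in\{0,1\}\},\qquad N(\mathbf z)=E\setminus Y^{-1}Y.$$
A new point $x$ satisfies $Y\cap Yx=\emptyset$, so it doubles $|Y|$. This gives (A3)(i) with $J=\lfloor\log_2|E|\rfloor$.

Measure word length with respect to $\Sigma\cup\{y_i^{\pm1}\}$, and write $g_w(x)=g(xw)$. Each generator $w$ satisfies $\pi((g_w-g)^2)\le4|\Sigma|\,\mathcal D_{\mathbf z}(g)$. By the triangle inequality, every $w$ of length at most $4J+1$ satisfies
$$\pi((g_w-g)^2)\le4|\Sigma|(4J+1)^2\,\mathcal D_{\mathbf z}(g).$$

If all elements have length at most $4J$, averaging over $w$ shows that $\mathbf z$ is mixing.

Otherwise some $w$ has length exactly $4J+1$. Every $x\notin N(\mathbf z)$ has length at most $2J$, so $xw\in N(\mathbf z)$. Hence
$$\pi(g^2)\le2\,\pi((g_w-g)^2)+3\,\pi(g^2\mathbb I_{N(\mathbf z)}),$$
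and $\mathbf z$ is escaping. In both cases $C=8|\Sigma|(4J+1)^2$ suffices. ∎
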